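\documentclass[11pt]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The diagram $(\lambda_1,\mu_1)$ in high dimension]{The sharp lower bound for the convex diagram $(\lambda_1,\mu_1)$ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lambda_1$ and $\mu_1$ be the first Dirichlet and the first non-trivial Neumann eigenvalue of a convex body $\Omega\subset\R^n$. We study the quantity $|\Omega|^2\lambda_1^{n-1}\mu_1$, which for $n=2$ is the product considered by Ftouhi and Henrot. We compute its infimum exactly in every sufficiently large dimension: it is approached by thin circular cones and is not attained. In every dimension $n\ge2$, we prove that the same constant is the sharp lower bound among convex bodies with $|\Omega|^{2/n}\lambda_1$ large enough, and that one fifth of it is a lower bound for all convex bodies.
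\end{abstract}

\maketitle

\section{Introduction}

Suppose that we know the volume of a convex body and its first Dirichlet eigenvalue $\lambda_1$. How small can its first non-trivial Neumann eigenvalue $\mu_1$ be? Which shapes come close to the limit? These are questions about the lower boundary of the {\it Blaschke--Santal\'o diagram}
$$\mathcal E^C_n=\big\{(x(\Omega),y(\Omega)):\ \Omega\in\mathcal K_n\big\},\qquad x(\Omega)=|\Omega|^{2/n}\lambda_1(\Omega),\quad y(\Omega)=|\Omega|^{2/n}\mu_1(\Omega),$$
where $\mathcal K_n$ is the class of non-empty bounded open convex subsets of $\R^n$. For other spectral diagrams see \cite{AH,FL}. Ftouhi and Henrot \cite{FH} proved that $\mathcal E_2^C$ lies above the hyperbola $xy=\pi^4/4$. They conjectured that the best constant is given by thin rhombi.

In dimension $n$, the role of the product $xy$ is played by
$$F_n(\Omega)=x(\Omega)^{n-1}y(\Omega)=|\Omega|^2\lambda_1(\Omega)^{n-1}\mu_1(\Omega).$$
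Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$, and $\omega_d$ the volume of the unit ball of $\R^d$. The Faber--Krahn inequality reads
\begin{equation}\label{FK}
|U|\,\lambda_1(U)^{d/2}\ge\beta_d:=\omega_d\,j_{d/2-1}^{\,d}\qquad\text{for bounded open }U\subset\R^d .
\end{equation}
Along thin circular cones, $F_n$ tends to
$$F_n^*:=\Big(\frac{\beta_{n-1}\,j_{n/2}}{n}\Big)^2 .$$
Our main result, Theorem \ref{main}, is that there is an $n_0$ such that
\begin{equation}\label{goal}
\forall n\ge n_0,\quad\forall\Omega\in\mathcal K_n,\qquad |\Omega|^2\lambda_1(\Omega)^{n-1}\mu_1(\Omega)>F_n^* .
\end{equation}

Let us compare this with what was available. The argument of \cite{FH} rests on the Payne--Weinberger inequality \cite{PW}. In dimension $n$ that inequality gives $F_n\ge(\pi/j_{n/2})^2F_n^*$, see \eqref{PWbound} below. Thus for large $n$ this bound can be improved by exactly the factor $(j_{n/2}/\pi)^2\sim n^2/(4\pi^2)$.

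The right order of magnitude can also be deduced from the Kannan--Lov\'asz--Simonovits conjecture \cite{KLS}, of which proofs have recently appeared, see for example \cite{BKL,BK}. That route cannot give \eqref{goal}, whatever the value of the universal constant (Remark \ref{rkKLS}). We use only the earlier logarithmic bound of Klartag \cite{K23}.

In the plane, sharp lower bounds for $\mu_1$ were found by Brandolini, Chiacchio and Trombetti \cite{BCT} for centrally symmetric convex sets of given area and width, where thin rhombi are extremal. Laugesen and Siudeja \cite{LS} treated triangles of given diameter, where thin acute isosceles triangles are extremal. These triangles are the planar cones. Since $F_2^*=\pi^2j_1^2/4\approx36.2$ is less than $\pi^2j_0^2\approx57.1$, they already do better than the rhombi proposed in \cite{FH}.

\medskip
We use the following notation. Points are written $X=(t,z)\in\R\times\R^{n-1}$. The symbols $\PP$ and $\E$ refer to the uniform probability on $\Omega$. The letters $c,C$ denote positive absolute constants, and $j=j_{n/2}$. As $F_n$ is scale invariant, we assume, unless stated otherwise, that
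$$\lambda_1(\Omega)=\frac n4,\qquad\text{and we set}\qquad M=\beta_{n-1}\Big(\frac n4\Big)^{-\frac{n-1}2},\qquad L=\frac{|\Omega|}{M}.$$
Here $M$ is the volume of the $(n-1)$-dimensional ball which has the same Dirichlet eigenvalue as $\Omega$, and $L$ measures the elongation of $\Omega$. We have
\begin{equation}\label{FL}
\frac{F_n(\Omega)}{F_n^*}=\Big(\frac{nL}{j}\Big)^2\mu_1(\Omega),\qquad L=\frac{2\,x(\Omega)^{n/2}}{\sqrt n\,\beta_{n-1}} .
\end{equation}

In Section \ref{secall} we slice $\Omega$ in two ways: by parallel hyperplanes, which is efficient when $L$ is large, and by the level sets of a Lipschitz function coming from the isoperimetric problem. In Section \ref{sechigh} we show that in high dimension the two slicings together cover every value of $L$. The main new step is an asymptotically sharp Faber--Krahn inequality for curved slices (Proposition \ref{curved}). For the opening questions, we obtain the following answers.
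\begin{itemize}
\item For $n\ge n_0$, the whole diagram lies above the curve $y=F_n^*x^{1-n}$, and thin cones show that the constant is optimal. We have not computed $n_0$.
\item For every $n\ge2$, the same is true of the part of the diagram where $x$ is large enough. There the relative gap between the lower boundary and this curve has exact order $x^{-n/3}$. The whole diagram lies above $y=\frac15F_n^*x^{1-n}$.
\end{itemize}

\section{The diagram in any dimension}\label{secall}

\subsection{Some known facts}
Let $f$ be a probability density on a bounded interval, positive in its interior, with distribution function $G$. Put $I_f=f\circ G^{-1}$ on $(0,1)$. By differentiation, $I_f$ is concave if $f$ is log-concave, and $I_f^{n/(n-1)}$ is concave if $f^{1/(n-1)}$ is concave. By the Brunn--Minkowski inequality, both properties hold for the density of $t$ under $\PP$, which we call the {\it marginal} of $\Omega$. For log-concave $f$ we have $f\ge2I_f(\frac12)\min(G,1-G)$. As in \cite{Bob}, this gives
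\begin{equation}\label{cheeger1}
\int|g'|f\ge2I_f(\tfrac12)\,\inf_{a\in\R}\int|g-a|f .
\end{equation}
We denote by $\mu(f)$ the infimum of $\int g'^2f/\operatorname{Var}_f g$ over non-constant $g\in H^1_{loc}\cap L^2(f)$.

For $0<v<1$, let $\mathcal I(v)$ be the minimum of $P(E;\Omega)/|\Omega|$ over the sets $E\subset\Omega$ with $\PP(E)=v$, where $P(\cdot\,;\Omega)$ is the relative perimeter. Put
$$h=2\,\mathcal I(\tfrac12).$$
For a convex body, $\mathcal I^{n/(n-1)}$ is concave \cite{Ku,Mi,RV}. Hence
\begin{equation}\label{profile}
\mathcal I(v)\ge h\,v\,(2v)^{-1/n}\qquad(0<v\le\tfrac12).
\end{equation}
By \cite[Theorem 1.1]{BCT}, if $P(E;\Omega)\ge K|E|^{1-1/n}$ whenever $|E|\le|\Omega|/2$, then $\sqrt{\mu_1(\Omega)}\ge(2/|\Omega|)^{1/n}Kj_{n/2-1}/n$. By \eqref{profile} we may take $K=h(|\Omega|/2)^{1/n}$, and so
\begin{equation}\label{BCT}
\sqrt{\mu_1(\Omega)}\ge\frac{j_{n/2-1}}{n}\,h .
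\end{equation}

Finally, $j_\nu=\nu+a_0\nu^{1/3}+O(\nu^{-1/3})$ as $\nu\to\infty$, with a constant $a_0>0$ \cite[\S10.21]{DLMF}. The function $\nu\mapsto j_\nu$ is concave for $\nu\ge0$ \cite{El}. In particular, $j_{\nu+1/2}\ge j_\nu+\frac12$ for $\nu\geq 0$.

\subsection{Flat slices}
We first show that the sections of volume at least $M$ carry a definite part of $\Omega$.

\begin{lemma}\label{lemsec}
Assume $L\ge1$. For any choice of the $t$-axis, the marginal $f$ of $\Omega$ satisfies
$$\int_{\{f\ge1/L\}}f\ \ge\ \tfrac18L^{-2/3}.$$
\end{lemma}

\begin{proof}
Call the left-hand side $p$. Let $m=Lf$, so that the section at height $t$ has volume $Mm(t)$. By \eqref{FK}, its Dirichlet eigenvalue is at least
$$\frac n4m^{-2/(n-1)}\ge\frac n4-\frac{n}{2(n-1)}\log m.$$
Let $\phi$ be the normalized first Dirichlet eigenfunction of $\Omega$, and $\psi(t)=\|\phi(t,\cdot)\|_{L^2}$. Since $\int\psi'^2\le\int(\partial_t\phi)^2$, we get
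$$0<\int\psi'^2\le\frac n{2(n-1)}\int\psi^2\log m\le\int\psi^2\log m .$$
Extend $m$ by continuity to its closed support. Let $\eps=\log m(t_0)>0$ be the maximum of $\log m$, and let $\ell$ be the length of $\{m\ge1\}$. By concavity, $\log m(t)\le\eps(2-|t-t_0|/\ell)$. Therefore $\int|t-t_0|\psi^2\le2\ell$.

On the other hand, $\psi^2\le\|\psi\|_2\|\psi'\|_2\le\sqrt\eps$, which forces $\int|t-t_0|\psi^2\ge1/(4\sqrt\eps)$. Thus $p\ge\ell/L\ge1/(8L\sqrt\eps)$, and this is enough if $\eps\le L^{-2/3}$.

Otherwise, note that $p$ is the length of $\{I_f\ge1/L\}$, and that $I_f$ is concave and non-negative with supremum $e^\eps/L$. So $p\ge1-e^{-\eps}\ge\frac12L^{-2/3}$.
\end{proof}

The next lemma is a comparison with one-dimensional models, in the spirit of \cite{Kr}.

\begin{lemma}\label{lem1d}
Let $f$ be a probability density on a bounded interval, with $f^{1/(n-1)}$ concave. If $A>0$ and $\int_{\{f\ge A\}}f\ge p>0$, then
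$$\frac1{\sqrt{\mu(f)}}\le\frac{n}{jA}\Big(1-\frac p4\Big).$$
\end{lemma}

\begin{proof}
In the variable $v=G(t)$, the Rayleigh quotient becomes $\int_0^1I_f^2w'^2/\operatorname{Var}w$. So $\mu(f)$ increases with $I_f$. By concavity, there are $v_1,v_2\ge0$ with $v_1+v_2=1-p$ such that
$$I_f(v)\ge A\min\Big(\frac v{v_1},\,1,\,\frac{1-v}{v_2}\Big)^{\frac{n-1}n}.$$
We may therefore assume that equality holds. Then $f=A$ on an interval of length $\ell=p/A$. On the two adjacent intervals, of lengths $t_i=nv_i/A$, we have $f=A(r/t_i)^{n-1}$, where $r$ is the distance to the corresponding end of the support.

Let $k^2=\mu(f)$, with eigenfunction $g$. On each outer interval, $g$ is a multiple of $\Lambda(kr)$, where $\Lambda(r)=r^{1-n/2}J_{n/2-1}(r)$. Define a continuous angle by $\tan\vartheta=-\Lambda'/\Lambda=J_{n/2}/J_{n/2-1}$ and $\vartheta(0)=0$. Then
$$\vartheta'=1-\frac{n-1}{r}\sin\vartheta\cos\vartheta,\qquad \big(r^n(\vartheta'-\tfrac1n)\big)'=(n-1)r^{n-1}(1-\cos2\vartheta)\,\vartheta' ,$$
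and $\vartheta'(0)=1/n$. It follows that $\vartheta(j_{n/2-1})=\pi/2$, $\vartheta(j)=\pi$, and
\begin{equation}\label{prufer}
\vartheta'\ge\tfrac1n\ \text{ everywhere},\qquad\vartheta'\le1\ \text{ where }\vartheta\le\tfrac\pi2,\qquad\vartheta'\ge1\ \text{ where }\tfrac\pi2\le\vartheta\le\pi .
\end{equation}

Set $a=kt_1$ and $b=kt_2$, with $a\ge b$, say. Matching $g'/g$ across the middle interval shows that $\vartheta(a)+k\ell+\vartheta(b)$ is a positive multiple of $\pi$. We claim that
\begin{equation}\label{claim}
a+b+\tfrac{n+1}2k\ell\ge j .
\end{equation}
Decreasing $k$ if necessary, we may assume $\vartheta(a)+k\ell+\vartheta(b)=\pi$. Then $\vartheta(b)\le\pi/2$, so $b\ge\vartheta(b)$ and $b+k\ell\ge\pi-\vartheta(a)$. If $\vartheta(a)\ge\pi/2$, then $j-a\le\pi-\vartheta(a)$ by \eqref{prufer}, and \eqref{claim} follows. Otherwise $d=\pi/2-\vartheta(a)$ satisfies $0<d\le k\ell/2$, and
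$$j-a\le nd+\frac\pi2=\pi-\vartheta(a)+(n-1)d\le b+\frac{n+1}2k\ell .$$
This proves \eqref{claim}, which reads $j/k\le\frac nA(1-\frac{n-1}{2n}p)$.
\end{proof}

We now compare a body with its marginal. For earlier estimates of this kind on thin convex sets, see \cite{WX,Hu,LSW}. We need an error term that does not depend on the dimension, and we obtain it from a weighted form of Reilly's identity \cite{Re}.

\begin{lemma}\label{lemreilly}
Let $\Omega\in\mathcal K_n$ be contained in $\{|z|\le\delta\}$, with marginal $f$ and with no normalization of $\lambda_1$. Then
$$\frac1{\mu_1(\Omega)}\le\frac1{\mu(f)}+\delta^2 .$$
In particular, if $\int_{\{f\ge A\}}f\ge p>0$, then
\begin{equation}\label{flat}
\frac1{\mu_1(\Omega)}\le\Big(\frac n{jA}\Big)^2\Big(1-\frac p4\Big)+\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\Omega$ is smooth, and let $u$ be a normalized eigenfunction for $\mu=\mu_1(\Omega)$. Put $\eta=(\delta^2-|z|^2)/2\ge0$ and $W=\Delta u\,\nabla u+D^2u\,\nabla u$. In $\Omega$,
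$$\operatorname{div}W=(\Delta u)^2+|D^2u|^2-2\mu|\nabla u|^2\ge-2\mu|\nabla u|^2.$$
On the boundary, differentiating $\partial_\nu u=0$ along $\nabla u$ gives $W\cdot\nu=-\mathrm{II}(\nabla u,\nabla u)\le0$, where $\mathrm{II}$ is the second fundamental form. Two integrations by parts yield
\begin{equation}\label{transv}
\int_\Omega|\nabla_zu|^2=-\int_\Omega D^2\eta(\nabla u,\nabla u)=\int_\Omega\nabla\eta\cdot W\le2\mu\int_\Omega\eta|\nabla u|^2\le\delta^2\mu^2 .
\end{equation}

For $0<\sigma\le1$, let $\Omega_\sigma=\{(t,\sqrt\sigma z):(t,z)\in\Omega\}$ and $m(\sigma)=\mu_1(\Omega_\sigma)$. This is the first positive eigenvalue of the form $\int_\Omega(\partial_tu)^2+\sigma^{-1}|\nabla_zu|^2$, so it is non-increasing in $\sigma$. For $\sigma'<\sigma$, use the eigenfunction for $\sigma$ as a test function for $\sigma'$. By \eqref{transv} applied to $\Omega_\sigma$,
$$m(\sigma')-m(\sigma)\le\Big(\frac\sigma{\sigma'}-1\Big)\sigma\delta^2m(\sigma)^2,\qquad\text{hence}\qquad\frac1{m(\sigma)}-\frac1{m(\sigma')}\le\frac\sigma{\sigma'}(\sigma-\sigma')\delta^2 .$$
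Summing over finer and finer subdivisions of $[\sigma,1]$ gives $1/m(1)\le1/m(\sigma)+\delta^2$. This extends to all of $\mathcal K_n$, because $\mu_1$ is continuous on $\mathcal K_n$ for the Hausdorff distance.

Now let $\sigma\to0$. Since $m(\sigma)\le\mu(f)$, the normalized eigenfunctions of the forms above are bounded in $H^1(\Omega)$, and their $z$-gradients tend to zero. A subsequence converges in $L^2$ and weakly in $H^1$ to a function of $t$ alone, with mean zero and norm one. Hence $m(\sigma)\to\mu(f)$, which proves the first assertion. The second follows from Lemma \ref{lem1d}.
\end{proof}

\subsection{Curved slices}
Consider the convex increasing function
$$\Xi(v)=\int_0^v\frac{dw}{\max(1-w,\frac12)},\qquad0\le v\le1 .$$
It is $2$-Lipschitz, and satisfies $\Xi(\frac12)=\log2$ and $\Xi(v)\ge v+v^2/2$. E.~Milman \cite{Mi} showed that a convex body with a small isoperimetric constant carries a Lipschitz function that is spread out. We need this with a sharp constant.

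\begin{lemma}\label{lemneedle}
There is a $1$-Lipschitz function $s:\R^n\to\R$ such that, for every interval $Q$,
$$\Xi\big(\PP(s\in Q)\big)\le h\,|Q| .$$
\end{lemma}

\begin{proof}
Let $E$ be a minimizer for $\mathcal I(\frac12)$. We apply Klartag's needle decomposition \cite[Theorems 1.4 and 1.5]{K17} to the function $1_E-\frac12$, which has mean zero and never vanishes. It provides a $1$-Lipschitz function $s$, which we extend to $\R^n$, and a disintegration $\PP=\int\PP_\alpha\,d\pi(\alpha)$ into probability measures. For almost every $\alpha$:
\begin{itemize}
\item $\PP_\alpha$ is carried by a segment on which $s$ is an arclength parameter;
\item its density $f_\alpha$ in this parameter is log-concave;
\item $\PP_\alpha(E)=\frac12$.
\end{itemize}

Put $h_\alpha=2I_{f_\alpha}(\frac12)$. Choose smooth functions $g_k$ on $\Omega$ with $\sum_k\E|g_k-1_E|<\infty$ and $\E|\nabla g_k|\to h/2$. Then $g_k\to1_E$ in $L^1(\PP_\alpha)$ for almost every $\alpha$. By \eqref{cheeger1}, $\liminf\int|\nabla g_k|\,d\PP_\alpha\ge h_\alpha/2$. Fatou's lemma gives $\int h_\alpha\,d\pi\le h$.

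By concavity, $0\le I_{f_\alpha}(v)\le h_\alpha/2+b(v-\frac12)$ for some $b$, and necessarily $|b|\le h_\alpha$. Up to reversing the orientation of the segment, we thus have $I_{f_\alpha}(v)\le h_\alpha\max(v,\frac12)$. The length element is $dv/I_{f_\alpha}(v)$, so an interval of mass $v$ has length at least $\Xi(v)/h_\alpha$. In other words, $\Xi(\PP_\alpha(s\in Q))\le h_\alpha|Q|$. We integrate in $\alpha$ and apply Jensen's inequality.
\end{proof}

\subsection{The lower boundary}
Let $y_-(x)=\inf\{y:(x,y)\in\mathcal E_n^C\}$. The lemmas above lead to the following description.

\begin{theorem}\label{alldim}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] There are $a_n,b_n,x_n>0$ such that, for all $x\ge x_n$,
$$1+a_nx^{-n/3}\le\frac{x^{n-1}y_-(x)}{F_n^*}\le1+b_nx^{-n/3}.$$
\item[(ii)] For every $\Omega\in\mathcal K_n$, we have $F_n(\Omega)>\frac15F_n^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
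{\bf Upper bound in (i).}
The cone $\Gamma_\eps=\{0<t<1,\ |z|<\eps t\}$ has volume $\omega_{n-1}\eps^{n-1}/n$. The test function $\Lambda(jt)$ gives $\mu_1(\Gamma_\eps)\le j^2$. The cone lies in $\{|z|<\eps\}$, and it contains a cylinder of height $\eps^{2/3}$ and radius $\eps(1-\eps^{2/3})$. So, for fixed $n$,
$$\lambda_1(\Gamma_\eps)=j_{(n-3)/2}^2\,\eps^{-2}\big(1+O(\eps^{2/3})\big).$$
Hence $F_n(\Gamma_\eps)\le F_n^*(1+O(\eps^{2/3}))$. Moreover $x(\Gamma_\eps)^{n/2}$ is of order $1/\eps$ and is continuous in $\eps$, so it takes all large values.

\smallskip
{\bf Lower bound in (i).}
Take the $t$-axis along a diameter of $\Omega$, of length $D$. Let $\Pi$ be the projection of $\Omega$ on $\{t=0\}$. The length of the chords parallel to the axis is a concave function on $\Pi$ with supremum $D$, so $|\Omega|\ge D|\Pi|/n$. Since $\Omega\subset\R\times\Pi$, we have $\lambda_1(\Pi)\le n/4$, and so $|\Pi|\ge M$. Thus $D\le nL$. The Payne--Weinberger inequality $\mu_1\ge\pi^2/D^2$ and \eqref{FL} give
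\begin{equation}\label{PWbound}
F_n(\Omega)\ge(\pi/j)^2F_n^* .
\end{equation}

If $D\le\pi nL/(2j)$, the same inequality gives $F_n(\Omega)\ge4F_n^*$, which is more than we need. Otherwise $|\Pi|\le2jM/\pi$. The Hersch--Protter inequality $\lambda_1\ge\pi^2/(4r^2)$, where $r$ is the inradius \cite{Pr}, shows that $\Pi$ contains a ball of radius $\pi/\sqrt n$. By convexity, the diameter of $\Pi$ is then bounded in terms of $n$ only. For $L\ge1$, Lemma \ref{lemsec} and \eqref{flat} give
$$\frac{F_n^*}{F_n(\Omega)}\le1-\frac1{32}L^{-2/3}+C_nL^{-2},$$
with $C_n$ depending only on $n$. We conclude by \eqref{FL}.

\smallskip
{\bf Proof of (ii).}
For $n\le7$ we have $j\le j_{7/2}<7$, and \eqref{PWbound} suffices. Let $n\ge8$. We use Lieb's averaging argument \cite{Lieb}. Let $\phi$ be the normalized first Dirichlet eigenfunction, and define $\ell$ by $\pi^2/\ell^2=\lambda_1(\Omega)/(n-1)$. With $s$ from Lemma \ref{lemneedle}, put $\chi_a=\sqrt{2/\ell}\cos(\pi(s-a)/\ell)$ on $\{|s-a|<\ell/2\}$, and $\chi_a=0$ elsewhere. Since $\int\chi_a^2\,da=1$,
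$$\int_\R\int_\Omega|\nabla(\chi_a\phi)|^2\,dX\,da\le\lambda_1(\Omega)+\frac{\pi^2}{\ell^2}=\frac n{n-1}\lambda_1(\Omega).$$
So one of the sets $\Omega\cap\{|s-a|<\ell/2\}$ has first eigenvalue at most $\frac n{n-1}\lambda_1(\Omega)$. Its volume is at most $h\ell|\Omega|$, and \eqref{FK} gives
$$hL\ge\frac{\beta_n}{\beta_{n-1}\,\pi\sqrt{n-1}}\Big(\frac{n-1}n\Big)^{n/2}.$$
Write $\iota=j_{n/2-1}$. Using $\omega_n/\omega_{n-1}\ge\sqrt{2\pi/(n+1)}$ and minimizing over $\iota>\frac12$, we find
$$\frac{\beta_n}{\beta_{n-1}}\ge\sqrt{\frac{2\pi}{n+1}}\,\frac{\iota^n}{(\iota-\frac12)^{n-1}}\ge\sqrt{\frac{2\pi}{n+1}}\,\frac n2\Big(\frac n{n-1}\Big)^{n-1}.$$
By Bernoulli's inequality, $\sqrt{2\pi}\,hL\ge(\frac n{n-1})^{n/2-1}\ge\frac{10}7$. Finally $j\le\iota+\pi/2$ by \eqref{prufer}, and $\iota\ge j_3>2\pi$, so $\iota/j\ge4/5$. By \eqref{FL} and \eqref{BCT},
$$\frac{F_n(\Omega)}{F_n^*}\ge\Big(\frac\iota j\,hL\Big)^2\ge\frac{32}{49\pi}>\frac15 .\qedhere$$
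\end{proof}

\section{The diagram in high dimension}\label{sechigh}

Throughout this section, $n$ is larger than a suitable absolute constant.

\subsection{Some known facts on log-concave measures}
Let $Y$ be a random vector in $\R^d$, $d\le n$, with a log-concave density and covariance matrix $\Sigma$. Let $C_P(Y)$ be the best constant in $\operatorname{Var}g(Y)\le C_P(Y)\,\E|\nabla g(Y)|^2$. For the uniform law on $\Omega$, it equals $1/\mu_1(\Omega)$. We use the following results.
\begin{enumerate}
\item[(a)] $C_P(Y)\le C\|\Sigma\|_{op}\log n$ \cite{K23}.
\item[(b)] If $g$ is $1$-Lipschitz, then $|g(Y)-\E g(Y)|\ge r\sqrt{C_P(Y)}$ has probability at most $Ce^{-cr}$ \cite{GM}.
\item[(c)] If $d\le2$, the density of $Y$ is at most $C/\sqrt{\det\Sigma}$ \cite[Theorem 5.14]{LV}.
\item[(d)] If $Y$ is centered and uniform on a convex body, then $|Y\cdot\theta|\le(d+1)\sqrt{\Sigma\theta\cdot\theta}$ for all $\theta$ \cite[Theorem 4.1]{KLS}.
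\item[(e)] Let $\phi$ be the normalized Dirichlet ground state of $-\Delta+\kappa^2|X|^2/4$ on a convex body. Then $e^{\kappa|X|^2/2}\phi^2$ is log-concave, and so $\phi^2dX$ has Poincar\'e constant at most $1/\kappa$ \cite[Theorems 6.1 and 4.1]{BL}.
\item[(f)] Let $\phi\in H^1(\R^n)$ be such that $\phi^2dX$ is a centered probability with Poincar\'e constant at most $1/\kappa$, where $\kappa\le e^{-3}$. Then
$$\kappa\int|2\nabla\phi+X\phi|^2\le2\Big(\int|\nabla\phi|^2-\frac n4\Big)-\int\phi^2\log\phi^2-\frac n2\log(2\pi e).$$
\end{enumerate}
In (f), the right-hand side is the deficit in the Gaussian logarithmic Sobolev inequality, and the integral on the left is the Fisher information relative to the Gaussian measure. The statement is \cite[Theorem 1]{FIL}, which has the larger constant $\kappa(\log\frac1\kappa-1+\kappa)/(2(1-\kappa)^2)$ on the left.

The expansion of $j_\nu$ and Stirling's formula give
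\begin{equation}\label{asymp}
\frac{2j}n=1+O(n^{-2/3}),\qquad\frac j{j_{n/2-1}}=1+O(n^{-1}),\qquad\log M=\frac n2\log(2\pi e)+O(n^{1/3}),
\end{equation}
and
\begin{equation}\label{gamma}
\gamma_n:=\frac{\beta_n}{\beta_{n-1}\sqrt{n/4}}=e\sqrt{2\pi}\,\big(1+O(n^{-1/3})\big).
\end{equation}
By \eqref{FK}, every bounded open set $U\subset\R^n$ satisfies
\begin{equation}\label{FK2}
\lambda_1(U)\ge\frac n4\Big(\frac{\gamma_nM}{|U|}\Big)^{2/n}\ge\frac n4+\frac12\log\frac{\gamma_nM}{|U|} .
\end{equation}
In particular $L\ge\gamma_n\ge1$.

\subsection{A Faber--Krahn inequality for curved slices}
By Lemma \ref{lemsec}, the density of a coordinate function under $\PP$ reaches the value $1/L$. For bodies of moderate elongation, we now prove almost the same for every $1$-Lipschitz function. The idea is to shrink the slices by homotheties, so as to round $\Omega$ off, and then to use the Faber--Krahn inequality of $\R^n$.

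Let $H$ be the even $C^1$ function equal to $t^2/2$ for $|t|\le\log n$ and affine on each side beyond. Let $\rho$ be the probability density proportional to $e^{-H}$. Then $\rho\le\frac12$ and $|\rho'/\rho|\le\log n$. Comparing with Gaussian integrals, we find
\begin{equation}\label{rho}
\int\rho^{1-2/n}=1+\frac{\log(2\pi e)}n+O(n^{-2}),\qquad\int\Big(\frac{\rho'}\rho\Big)^2\rho^{1-2/n}=1+O(n^{-1}).
\end{equation}

\begin{proposition}\label{curved}
Assume $L\le n^{1/100}$. For every $1$-Lipschitz $s:\R^n\to\R$, there is $a\in\R$ such that
$$L\,\E\,\rho(s-a)\ge1-Cn^{-1/30}.$$
\end{proposition}

\begin{proof}
{\bf Restriction to a ball.}
Put the origin at the barycenter of $\Omega$. By Lemma \ref{lemsec} and (c), each coordinate has variance at most $CL^2$. Let $B_r$ be the ball of radius $r=n^{0.53}$. Markov's inequality gives $|\Omega\setminus B_r|\le CMnL^3/r^2\le M$. By \eqref{FK2}, $\lambda_1(\Omega\setminus\overline B_r)\ge n/4+1/2$.

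Choose $\chi_1$ vanishing outside $B_{2r}$ and $\chi_2$ vanishing on $B_r$, with $\chi_1^2+\chi_2^2=1$ and $|\nabla\chi_i|\le C/r$. Multiplying the first eigenfunction of $\Omega$ by $\chi_1$ and $\chi_2$ and adding the energies, we see that one of the sets $\Omega\cap B_{2r}$ and $\Omega\setminus\overline B_r$ has first eigenvalue at most $n/4+C/r^2$. It must be $\Omega':=\Omega\cap B_{2r}$.

\smallskip
{\bf A nearly Gaussian test function.}
Let $\kappa=n^{-0.6}$, and let $\phi$ be the ground state on $\Omega'$ described in (e). Its eigenvalue $\lambda'$ satisfies
\begin{equation}\label{energy}
\int|\nabla\phi|^2\le\lambda'\le\lambda_1(\Omega')+\kappa^2r^2\le\frac n4+Cn^{-0.14}.
\end{equation}
Move the origin to the barycenter of $\phi^2$, so that now $\Omega'\subset B_{4r}$. By Jensen's inequality and \eqref{asymp},
$$-\int\phi^2\log\phi^2\le\log(LM)\le\frac n2\log(2\pi e)+Cn^{1/3}.$$
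So (f) gives $\int|2\nabla\phi+X\phi|^2\le Cn^{14/15}$, and hence $\|X\phi\|_2\le\sqrt n\,(1+Cn^{-1/30})$. We test the equation of $\phi$ against $|X|^2\phi$ and drop the non-negative potential. This yields
\begin{equation}\label{dilation}
\int(X\cdot\nabla\phi)^2\le\int|X|^2|\nabla\phi|^2\le\lambda'\int|X|^2\phi^2+n\le\frac{n^2}4\big(1+Cn^{-1/30}\big).
\end{equation}

\smallskip
{\bf The deformation.}
For $a\in\R$, define
$$\Phi_a(X)=\rho\big(s(X)-a\big)^{1/n}\,X .$$
Below, $\rho$ and $b:=\rho'/(n\rho)$ are evaluated at $s(X)-a$, and $\xi:=X\cdot\nabla s$. Almost everywhere,
$$D\Phi_a=\rho^{1/n}(\mathrm{Id}+b\,X\otimes\nabla s),\qquad\det D\Phi_a=\rho\,(1+b\xi).$$
On $B_{4r}$, both $|b||X|$ and the oscillation of $\log\rho^{1/n}$ are at most $8r(\log n)/n\le n^{-0.4}$. So, up to a constant factor, $\Phi_a$ differs there from the identity by a map with Lipschitz constant $O(n^{-0.4})$. In particular it is bi-Lipschitz.

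The function $\phi_a=\phi\circ\Phi_a^{-1}$ belongs to $H^1_0(\Phi_a(\Omega'))$, and
$$(\nabla\phi_a)\circ\Phi_a=\rho^{-1/n}\Big(\nabla\phi-\frac{b\,(X\cdot\nabla\phi)}{1+b\xi}\nabla s\Big).$$
A change of variables gives $\int\phi_a^2=\int\rho(1+b\xi)\phi^2$ and
$$\int|\nabla\phi_a|^2=\int\rho^{1-2/n}\Big[(1+b\xi)|\nabla\phi|^2-2b\,(X\cdot\nabla\phi)(\nabla s\cdot\nabla\phi)+\frac{b^2(X\cdot\nabla\phi)^2|\nabla s|^2}{1+b\xi}\Big].$$
We integrate both identities over $a\in\R$. The terms linear in $b$ disappear, because $\int\rho'=\int\rho^{-2/n}\rho'=0$. Thus $\iint\phi_a^2=1$. By \eqref{rho}, \eqref{energy} and \eqref{dilation},
$$\iint|\nabla\phi_a|^2\le\frac n4+\frac14\log(2\pi e)+\frac14+Cn^{-1/30}=\frac n4+\frac12\log\big(e\sqrt{2\pi}\big)+Cn^{-1/30}.$$
For some $a$, the right-hand side is therefore an upper bound for $\lambda_1(\Phi_a(\Omega'))$. The constant $e\sqrt{2\pi}$ is exactly the one in \eqref{gamma}, so \eqref{FK2} gives
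$$M\big(1-Cn^{-1/30}\big)\le|\Phi_a(\Omega')|=\int_{\Omega'}\rho\,(1+b\xi)\le(1+n^{-0.4})\,LM\,\E\,\rho(s-a).\qedhere$$
\end{proof}

\subsection{The sharp bound}

\begin{theorem}\label{main}
There is an integer $n_0$ such that, for every $n\ge n_0$,
$$\forall\Omega\in\mathcal K_n,\qquad|\Omega|^2\lambda_1(\Omega)^{n-1}\mu_1(\Omega)>F_n^*=\Big(\frac{\omega_{n-1}\,j_{(n-3)/2}^{\,n-1}\,j_{n/2}}n\Big)^2 .$$
The constant is optimal: it is the limit along the cones $\{0<t<1,\ |z|<\eps t\}$ as $\eps\to0$.
\end{theorem}

\begin{proof}
The cones were treated in Theorem \ref{alldim}. Suppose that $F_n(\Omega)\le F_n^*$, and write $\mu=\mu_1(\Omega)$. By \eqref{FL}, \eqref{BCT} and \eqref{asymp},
\begin{equation}\label{absurd}
\frac1\mu\ge\Big(\frac{nL}j\Big)^2\ge L^2\qquad\text{and}\qquad hL\le1+\frac Cn .
\end{equation}
Let $s$ be the function of Lemma \ref{lemneedle}. We exclude all values of $L$ in turn.

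\smallskip
{\bf Step 1: $L>n^{1/100}$.}
Otherwise, take $a$ from Proposition \ref{curved}. Put $v(\tau)=\PP(\rho(s-a)>\tau)$ and $\bar v=\E\rho(s-a)=\int_0^{1/2}v(\tau)\,d\tau$. The set $\{\rho>\tau\}$ is an interval, so Lemma \ref{lemneedle} gives $v+v^2/2\le h\,|\{\rho>\tau\}|$. Integrating in $\tau$ and using the Cauchy--Schwarz inequality, we get $\bar v+\bar v^2\le h$. Thus
$$hL\ge L\bar v+\frac{(L\bar v)^2}L\ge1-Cn^{-1/30}+\frac12n^{-1/100},$$
which contradicts \eqref{absurd}.

\smallskip
{\bf Step 2: there is only one long direction.}
Put the origin at the barycenter of $\Omega$. Let $\sigma_1^2\ge\sigma_2^2$ be the two largest eigenvalues of the covariance matrix, with orthonormal eigenvectors $e_1,e_2$. Take the $t$-axis along $e_1$. By (a) and \eqref{absurd}, $\sigma_1\ge cL/\sqrt{\log n}$.

Some $(n-2)$-dimensional section of $\Omega$ orthogonal to $e_1$ and $e_2$ has Dirichlet eigenvalue at most $n/4$, since otherwise Fubini's theorem would give $\lambda_1(\Omega)>n/4$. By \eqref{FK} and \eqref{gamma}, its volume is at least $\beta_{n-2}(n/4)^{-(n-2)/2}\ge cM$. So the density of $(X\cdot e_1,X\cdot e_2)$ reaches $c/L$, and (c) gives $\sigma_1\sigma_2\le CL$. Hence
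\begin{equation}\label{sigma2}
\sigma_2^2\le C\log n .
\end{equation}
We apply (a) and (b) to the log-concave vector $z$. For every $1$-Lipschitz $g:\R^{n-1}\to\R$ and every $r>0$,
\begin{equation}\label{conc}
\PP\big(|g(z)-\E g(z)|\ge r\log n\big)\le Ce^{-cr}.
\end{equation}

\smallskip
{\bf Step 3: $L<n^2$.}
By (d), we have $|z|\le(n+1)\sigma_2$ on $\Omega$. Lemma \ref{lemsec}, \eqref{flat} and \eqref{sigma2} give
$$\frac1\mu\le\Big(\frac{nL}j\Big)^2-\frac{L^{4/3}}{32}+Cn^2\log n .$$
If $L\ge n^2$, this contradicts \eqref{absurd}.

\smallskip
{\bf Step 4: $hL\ge1$ and $L\ge cn^{3/2}$.}
Let $f$ be the marginal of $\Omega$, and $p=L^{-2/3}/8$. By Lemma \ref{lemsec} and concavity, there are $v_1,v_2\ge0$ with $v_1+v_2=1-p$ such that
$$L\,I_f(v)\ge\min\Big(\frac v{v_1},\,1,\,\frac{1-v}{v_2}\Big).$$
Define $\theta$ by $\theta(1-p)=\frac12$. Let $Q$ be the interval of the $t$-axis corresponding to $\theta v_1\le v\le1-\theta v_2$. Then $\PP(t\in Q)=\frac12$, and
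$$|Q|\le L\Big(p+(1-p)\log\frac1\theta\Big)\le L\big((1-p)\log2+p^2\big)\le L\Big(\log2-\frac p2\Big).$$

Choose at most $n^2$ points $t_i\in Q$ such that each point of $Q$ is within distance $1$ of one of them. The numbers $s_i=\E\,s(t_i,z)$ lie in an interval of length $|Q|$. By \eqref{conc} and a union bound, outside an event of probability $n^{-7}$ we have $|s(t_i,z)-s_i|\le C\log^2n$ for all $i$. Consequently, with probability at least $\frac12-n^{-7}$, the value $s(X)$ lies in a fixed interval of length $|Q|+C\log^2n$.

By Step 1, $Lp=L^{1/3}/8$ is much larger than $\log^2n$. Lemma \ref{lemneedle} therefore gives
$$\log2-2n^{-7}\le hL\Big(\log2-\frac p4\Big).$$
By Step 3, $p\ge n^{-4/3}/8$, so $hL\ge1+cL^{-2/3}$. Comparing with \eqref{absurd}, we obtain $L\ge cn^{3/2}$.

\smallskip
{\bf Step 5: the part far from the axis can be removed.}
The error term of Step 3 is slightly too large when $L$ is of order $n^{3/2}$. So we set
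$$\Omega^*=\Omega\cap\{|z|<n^{0.95}\},\qquad N=\Omega\setminus\Omega^* .$$
Since $\E|z|\le\sqrt n\,\sigma_2$, \eqref{conc} gives $\PP(N)\le\exp(-n^{0.9})$. Let $u$ be an eigenfunction for $\mu$ with $\E u^2=1$; it is bounded because $\Omega$ is Lipschitz. We claim that
\begin{equation}\label{tail}
\E[u^21_N]\le n^{-10}.
\end{equation}

Let $\tau=e^{\sqrt n}$ and $w=(|u|-\tau)_+$, so that $\PP(w>0)\le e^{-2\sqrt n}$. By \eqref{profile}, every $E\subset\{w>0\}$ satisfies $P(E;\Omega)\ge h(1+n^{-1/2})|E|$. By Step 4, \eqref{absurd} and \eqref{asymp}, we have $h^2\ge L^{-2}\ge4\mu(1-Cn^{-2/3})$. Let $g\in H^1(\Omega)$ vanish on $\{w=0\}$. The coarea formula for $g^2$ and the Cauchy--Schwarz inequality give, as in Cheeger's inequality,
\begin{equation}\label{small}
\E|\nabla g|^2\ge\frac{h^2}4(1+n^{-1/2})^2\,\E g^2\ge\mu\,(1+n^{-1/2})\,\E g^2 .
\end{equation}

Let $q=2+n^{-0.3}$. Testing the equation of $u$ against $\operatorname{sign}(u)\,w^{q-1}$, we get
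$$\frac{4(q-1)}{q^2}\,\E|\nabla w^{q/2}|^2=\mu\,\E\big[w^q+\tau w^{q-1}\big],\qquad\text{where}\quad\frac{4(q-1)}{q^2}\ge1-n^{-0.6}.$$
With \eqref{small} for $g=w^{q/2}$, this yields $\E w^q\le2\sqrt n\,\tau\,\E w^{q-1}$. Hence $\|u\|_{L^q(\PP)}\le3\sqrt n\,\tau$. By H\"older's inequality,
$$\E[u^21_N]\le9n\,e^{2\sqrt n}\,\PP(N)^{1-2/q}\le9n\exp\big(2\sqrt n-\tfrac13n^{0.6}\big),$$
which proves \eqref{tail}.

Since $\E u=0$, we also have $(\E[u1_{\Omega^*}])^2\le n^{-10}\PP(N)$. Using $u$ minus its mean over $\Omega^*$ as a test function on $\Omega^*$, we obtain
\begin{equation}\label{cut}
\mu_1(\Omega^*)\le\frac\mu{1-2n^{-10}} .
\end{equation}

\smallskip
{\bf Step 6: conclusion.}
The sections $\{t=\text{const}\}$ of $\Omega$ which lose more than a fraction $n^{-10}$ of their volume to $N$ have total probability at most $n^{10}\PP(N)$. So, by Lemma \ref{lemsec}, the marginal $f^*$ of $\Omega^*$ satisfies
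$$\int_{\{f^*\ge A\}}f^*\ge\frac1{16}L^{-2/3}\qquad\text{with}\quad A=\frac{1-n^{-10}}L .$$
We apply \eqref{flat} to $\Omega^*$ with $\delta=n^{0.95}$, and use \eqref{cut}:
$$\frac1\mu\le(1+Cn^{-10})\Big[\Big(\frac{nL}j\Big)^2\Big(1-\frac{L^{-2/3}}{64}\Big)+n^{1.9}\Big].$$
Now $L^{-2/3}\ge n^{-4/3}$ by Step 3, and $L^{4/3}\ge cn^2$ by Step 4. The right-hand side is therefore strictly less than $(nL/j)^2$, which contradicts \eqref{absurd}.
\end{proof}

\subsection{Final remarks}

\begin{remark}\label{rkKLS}
Suppose that $C_P(Y)\le K\|\Sigma\|_{op}$ for all log-concave vectors. A log-concave density $f$ on the line has variance at most $\|f\|_\infty^{-2}$, so Lemma \ref{lemsec} gives $F_n\ge\beta_{n-1}^2/K$. The exponential law shows that $K\ge4$, whereas $F_n^*>\beta_{n-1}^2/4$ because $j_{n/2}>n/2$. Hence no value of $K$ gives Theorem \ref{main} in this way.
\end{remark}

\begin{remark}
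We expect the inequality of Theorem \ref{main} to hold without any restriction on the dimension. The value of $n_0$ that our proof would provide is very large. For $n<n_0$, the arguments above give the sharp inequality only when $x(\Omega)\ge x_n$. The bodies left out form, up to similarities, a relatively compact family in $\mathcal K_n$.
\end{remark}

\end{document}
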